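\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cavg}{c_{\mathrm{avg}}}

\title{Adaptive Submodular Coverage:\\ A Short Analysis by Prices and Exponential Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reaching a quota of utility at minimum expected cost is a basic task in adaptive optimization. The main result of Golovin and Krause for this task is a squared-logarithmic guarantee for the greedy policy on adaptive submodular objectives. We give a proof of about one page that yields logarithmic guarantees under weaker hypotheses. With quota $Q$, coverage gap $\eta$ and minimum realization probability $\delta$, the ratio is at most $\ln(Q/\delta\eta)+1$ in general, and at most $\ln(Q/\eta)+e$ on self-certifying instances. The first bound implies their general bound in full. The second implies their self-certifying bound whenever $Q/\eta\ge 2.47$, and improves on the later bound $4(\ln(Q/\eta)+1)$. Some restriction is necessary, because their self-certifying bound is known to be false at $Q=\eta$. We show that the exact ratio there is $e$.
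\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose we deploy unreliable sensors one at a time until a region is covered, and learn after each deployment how well the sensor works. A natural rule is to choose the sensor with the largest expected gain per unit cost. \citet{GK} introduced \emph{adaptive submodularity} to explain when this rule is nearly optimal, with applications that also include viral marketing and active learning.

This paper concerns the theorem they present as their main result on average cost (Theorem~13 in their \S5.2, extended to item costs in their appendix). Their guarantees for maximization, worst-case coverage and min-sum coverage follow classical lines, and we do not revisit them. The average-cost theorem has been much harder. Its first proof had a gap \citep{NS}. The revised proof is long, loses a second logarithm, and claims slightly too much for self-certifying instances \citep{HN}. The simplest earlier analysis we know whose ratio depends only on $Q/\eta$ is that of \citet{ACN}. It takes several pages and assumes that utility is determined by the observed states.

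Our proof indexes the run of the greedy policy by \emph{price}, the cost of a unit of expected benefit. Prices only rise, so the greedy cost is at most the integral, over all prices $\lambda$, of the utility still missing when the price passes $\lambda$. To bound the missing utility we run the optimal policy, letting each item take an exponentially distributed time. Two differential inequalities then finish the proof.

Our contributions, compared with earlier bounds in Table~\ref{tab:results}, are as follows.
\begin{itemize}
\item We give one short, self-contained proof for both general and self-certifying instances. It works in the original model, with arbitrary costs and approximate greedy selection, and it does not need strong adaptive submodularity.
\item For general instances we obtain the bound $\ln(Q/\delta\eta)+1$, which Golovin and Krause left open.
\item For self-certifying instances we obtain $\ln(Q/\eta)+e$, and show that the constant $e$ cannot be lowered.
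\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Instances} & \textbf{Earlier ratio} & \textbf{This paper}\\
\hline
General & $(\ln(Q/\delta\eta)+1)^2$ \citep{GK} & $\ln(Q/\delta\eta)+1$\\
\hline
Self-certifying & $4(\ln(Q/\eta)+1)$ \citep{ACN} & $\ln(Q/\eta)+e$\\
\hline
Self-certifying, $Q=\eta$ & at least $1.3$ \citep{HN} & exactly $e$\\
\hline
\end{tabular}
\caption{Approximation ratios of the greedy policy for average cost.}\label{tab:results}
\end{table}

\subsection{Organization}
We define the problem in \S\ref{sec:problem} and the conditions on the objective in \S\ref{sec:submod}. The guarantee is stated and proved in \S\ref{sec:main}. In \S\ref{sec:lower} we state the lower bound and compare our theorem with the original one. Earlier work is discussed in \S\ref{sec:related}, and \S\ref{sec:conclusions} concludes. The Appendix proves the lower bound, which the guarantee does not use.

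\section{Adaptive Stochastic Coverage}\label{sec:problem}

\subsection{Items, Realizations and Policies}
Let $E$ be a finite set of items with costs $c(v)>0$, and let $O$ be a finite set of states. A random \emph{realization} $\Phi:E\to O$ is drawn from a known prior $p$. A \emph{partial realization} $\psi$ is a set of (item, state) pairs recording the states of the items in $\dom(\psi)$. We write $\phi\sim\psi$ if the realization $\phi$ agrees with $\psi$, and put $p(\psi):=\Prb[\Phi\sim\psi]$. Only realizations and partial realizations of positive probability are considered, and $\delta:=\min_\phi p(\phi)$.

Given its observations $\psi$, a \emph{policy} $\pi$ either stops, or selects a new item $\pi(\psi)$ and observes its state. We view $\pi$ as a decision tree whose nodes are partial realizations. A node $\psi$ is visited exactly when $\Phi\sim\psi$. We write $\cavg(\pi)$ for the expected total cost of the selected items. Our policies are deterministic, and the bounds extend to randomized policies by conditioning on their random bits.

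\subsection{The Coverage Objective}
The objective is a function $f:2^E\times O^E\to\mathbb{R}_{\ge0}$. Throughout, we assume that $f(E,\phi)=Q$ for all $\phi$, and that $\eta\in(0,Q]$ is such that $f(B,\phi)>Q-\eta$ implies $f(B,\phi)=Q$. Define the \emph{residual}
\[
r(\psi):=Q-\Ex[f(\dom(\psi),\Phi)\mid\Phi\sim\psi]\ \in[0,Q].
\]
A policy \emph{covers} $f$ if it attains value $Q$ under every realization, that is, if $r=0$ at all its leaves. We seek a covering policy of minimum average cost. If $r(\psi)>0$, then some $\phi\sim\psi$ falls short of $Q$ by at least $\eta$. Hence
\begin{equation}\label{eq:gap}
r(\psi)>0\quad\Longrightarrow\quad p(\psi)\,r(\psi)\ge\delta\eta .
\end{equation}

\begin{definition}[Self-Certifying Instances]
An instance is \emph{self-certifying} if, for each $\psi$, the equality $f(\dom(\psi),\phi)=Q$ holds for all $\phi\sim\psi$ or for none. In that case $r$ takes values in $\{0\}\cup[\eta,Q]$.
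\end{definition}

\section{Adaptive Submodularity and the Greedy Policy}\label{sec:submod}

The \emph{conditional expected marginal benefit} of an item $v$ is
\begin{align}
\Delta(v\mid\psi)&:=\Ex[f(\dom(\psi)\cup\{v\},\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi]\notag\\
&\phantom{:}=r(\psi)-\Ex[\,r(\psi\cup\{(v,\Phi(v))\})\mid\Phi\sim\psi\,].\label{eq:drop}
\end{align}
The second line is the tower rule. Both expressions vanish if $v\in\dom(\psi)$.

\begin{definition}[Monotonicity and Submodularity]
The objective is \emph{adaptive monotone} if $\Delta(v\mid\psi)\ge0$ for all $v$ and $\psi$. It is \emph{strongly adaptive monotone} if $r(\psi')\le r(\psi)$ whenever $\psi\subseteq\psi'$; by \eqref{eq:drop}, this implies adaptive monotonicity. It is \emph{adaptive submodular} if $\Delta(v\mid\psi')\le\Delta(v\mid\psi)$ whenever $\psi\subseteq\psi'$ and $v\notin\dom(\psi')$.
\end{definition}

\begin{definition}[Prices and Greedy Policies]
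For adaptive monotone $f$, the \emph{price} at $\psi$ is
\[
\theta(\psi):=\min_{v\in E}\frac{c(v)}{\Delta(v\mid\psi)},
\]
where division by zero gives $\infty$. An \emph{$\alpha$-approximate greedy policy} stops if $\theta(\psi)=\infty$, and otherwise selects an item $v$ with $c(v)\le\alpha\,\theta(\psi)\,\Delta(v\mid\psi)$. It is \emph{greedy} if $\alpha=1$.
\end{definition}

If $f$ is adaptive monotone and adaptive submodular, then
\begin{equation}\label{eq:price}
\theta(\psi)\le\theta(\psi')\ \text{ for }\psi\subseteq\psi',
\qquad\text{and}\qquad
\theta(\psi)=\infty\iff r(\psi)=0 .
\end{equation}
The first statement holds because no marginal benefit can increase. For the second, $r(\psi)=0$ forces $\theta(\psi)=\infty$ because $0\le\Delta(v\mid\psi)\le r(\psi)$. Conversely, if $\theta(\psi)=\infty$, all benefits vanish at every extension of $\psi$. Selecting the remaining items then leaves the expected residual unchanged, and it ends at zero.

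By \eqref{eq:price}, approximate greedy policies cover $f$, and a zero residual stays zero under further observations.

\section{The Guarantee for Average Cost}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $f$ be adaptive monotone and adaptive submodular, with $Q,\eta,\delta$ as in \S\ref{sec:problem}. Let $\pi$ be an $\alpha$-approximate greedy policy, and let $\pi^*$ be any policy that covers $f$.
\begin{enumerate}
\item[(a)] In general,
\[
\cavg(\pi)\le\alpha\,\cavg(\pi^*)\left(\ln\frac{Q}{\delta\eta}+1\right).
\]
\item[(b)] If $f$ is strongly adaptive monotone and the instance is self-certifying, then
\[
\cavg(\pi)\le\alpha\,\cavg(\pi^*)\left(\ln\frac{Q}{\eta}+e\right).
\]
\end{enumerate}
\end{theorem}

Write $c^*:=\cavg(\pi^*)$. For $\lambda>0$, let $\Psi_\lambda$ be the first node in the run of $\pi$ whose price exceeds $\lambda$. It exists because leaves have infinite price. The plan is to bound the cost of $\pi$ in terms of $\Ex[r(\Psi_\lambda)]$, bound that quantity in terms of $\pi^*$, and integrate over $\lambda$.

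\subsection{The Greedy Cost as an Integral over Prices}

\begin{lemma}\label{lem:greedy}
$\displaystyle \cavg(\pi)\le\alpha\int_0^\infty\Ex[r(\Psi_\lambda)]\,d\lambda$.
\end{lemma}

\begin{proof}
With sums taken over the internal nodes of $\pi$,
\[
\cavg(\pi)\le\alpha\sum_\psi\theta(\psi)\,p(\psi)\,\Delta(\pi(\psi)\mid\psi)
=\alpha\int_0^\infty\sum_{\psi:\,\theta(\psi)>\lambda}p(\psi)\,\Delta(\pi(\psi)\mid\psi)\;d\lambda .
\]
By \eqref{eq:drop}, each term of the last sum is $p(\psi)r(\psi)$ minus the sum of $p(\psi')r(\psi')$ over the children $\psi'$ of $\psi$. By \eqref{eq:price}, the nodes of price above $\lambda$ form the full subtrees rooted at the possible values of $\Psi_\lambda$, and $r=0$ at the leaves. So the sum telescopes to $\Ex[r(\Psi_\lambda)]$.
\end{proof}

\subsection{Bounding the Residual}

Run $\pi^*$ from scratch on the same realization $\Phi$, in continuous time. Each item $v$ it selects takes an exponentially distributed time with mean $c(v)$, after which its state is revealed and the next item starts. The durations are independent of each other and of $\Phi$. Let $\Sigma_t$ be the observations made by time $t$, and let $S(t)$ be the probability that $\pi^*$ is still running at time $t$. The expected running time is $c^*$, so
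\begin{equation}\label{eq:mean}
\int_0^\infty S(t)\,dt=c^* .
\end{equation}

\begin{lemma}\label{lem:residual}
For every $\lambda>0$ we have $\Ex[r(\Psi_\lambda)]\le c^*/\lambda$. Under the hypotheses of Theorem~\ref{thm:main}(b), we also have
\begin{equation}\label{eq:key}
\Ex[r(\Psi_\lambda)]\le(e-1)\,\eta\,S(\lambda\eta)+\int_\eta^Q S(\lambda x)\,dx+Q\,S(\lambda Q).
\end{equation}
\end{lemma}

\begin{proof}
Pool the observations of the two policies. For $x\ge0$, put
\[
Y_x:=\Psi_\lambda\cup\Sigma_{\lambda x},\qquad R(x):=\Ex[r(Y_x)],\qquad A(x):=\Prb[r(Y_x)>0].
\]
We must bound $R(0)$. Given $\Phi$, the process $\Sigma_t$ is a finite Markov chain, so $R$ and $A$ are smooth. The residual is at most $Q$, and it is zero once $\pi^*$ has stopped. Hence
\begin{equation}\label{eq:easy}
R(x)\le Q\,A(x)\qquad\text{and}\qquad A(x)\le S(\lambda x).
\end{equation}

Condition on $\Psi_\lambda=\psi$ and $\Sigma_{\lambda x}=\sigma$. This event is the intersection of $\{\Phi\sim\psi\cup\sigma\}$ with an event that depends only on the durations. So $\Phi$ has its posterior law given $\psi\cup\sigma$. If $\sigma$ is a leaf of $\pi^*$, or if $r(\psi\cup\sigma)=0$, the residual no longer changes. Otherwise, by memorylessness, the running item $v=\pi^*(\sigma)$ finishes at rate $\lambda/c(v)$ per unit of $x$, independently of $\Phi$. By \eqref{eq:drop} and \eqref{eq:price}, the expected residual then falls at rate
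\[
\frac{\lambda\,\Delta(v\mid\psi\cup\sigma)}{c(v)}\le\frac{\lambda}{\theta(\psi\cup\sigma)}\le\frac{\lambda}{\theta(\psi)}\le1 .
\]
Averaging over $(\psi,\sigma)$ gives
\begin{equation}\label{eq:ode}
-R'(x)\le A(x).
\end{equation}
By \eqref{eq:easy}, $R(x)\to0$ as $x\to\infty$. Therefore $R(0)\le\int_0^\infty S(\lambda x)\,dx=c^*/\lambda$, which is the first claim.

Now assume the hypotheses of (b). Since $r$ takes no value in $(0,\eta)$,
\[
R(x)-\eta A(x)=\Ex[\max\{r(Y_x)-\eta,\,0\}],
\]
and this is nonincreasing in $x$ by strong adaptive monotonicity. Thus $-\eta A'\le-R'\le A$, which says that $e^{x/\eta}A(x)$ is nondecreasing. It follows that
\[
\int_0^\eta A(x)\,dx\le A(\eta)\int_0^\eta e^{1-x/\eta}\,dx=(e-1)\,\eta\,A(\eta).
\]
Integrating \eqref{eq:ode} over $[0,Q]$ now gives
\[
R(0)\le(e-1)\,\eta\,A(\eta)+\int_\eta^Q A(x)\,dx+R(Q),
\]
and \eqref{eq:key} follows from \eqref{eq:easy}.
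\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:greedy}, it suffices to bound $I:=\int_0^\infty\Ex[r(\Psi_\lambda)]\,d\lambda$.

(a) The integrand is at most $\min\{Q,c^*/\lambda\}$. By \eqref{eq:gap} it is either zero or at least $\delta\eta$, so it vanishes for $\lambda>c^*/(\delta\eta)$. Hence
\[
I\le\int_0^{c^*/(\delta\eta)}\min\{Q,c^*/\lambda\}\,d\lambda=c^*\left(1+\ln\frac{Q}{\delta\eta}\right).
\]

(b) By \eqref{eq:mean}, $\int_0^\infty S(\lambda x)\,d\lambda=c^*/x$ for every $x>0$. Integrating \eqref{eq:key} over $\lambda$ therefore gives
\[
I\le(e-1)\,c^*+\int_\eta^Q\frac{c^*}{x}\,dx+c^*=c^*\left(e+\ln\frac{Q}{\eta}\right).\qedhere
\]
\end{proof}

\section{Limits of the Greedy Policy}\label{sec:lower}

Golovin and Krause assume strong adaptive monotonicity and \emph{strong adaptive submodularity}. The latter means adaptive submodularity together with
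\begin{equation}\label{eq:strong}
\Ex[f(\dom(\psi)\cup\{v\},\Phi)-f(\dom(\psi),\Phi)\mid\Phi\sim\psi']\ \ge\ \Delta(v\mid\psi')
\end{equation}
for all $\psi\subseteq\psi'$ and $v\notin\dom(\psi')$. The constant $e$ in Theorem~\ref{thm:main}(b) is optimal even under these assumptions.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a self-certifying, strongly adaptive monotone and strongly adaptive submodular instance, with $Q=1$ and $f$ taking values in $\{0,1\}$, on which the average cost of the greedy policy is at least $e-\varepsilon$ times the optimum.
\end{theorem}

The proof is in the Appendix.

\subsection{Comparison with the Original Statement}
Put $L:=\ln(Q/\eta)$. The ratios stated by Golovin and Krause are $\alpha(\ln(Q/\delta\eta)+1)^2$ in general and $\alpha(L+1)^2$ for self-certifying instances. Theorem~\ref{thm:main}(a) implies the first for all values of the parameters. The second is false as stated \citep{HN}, and our results bear on it as follows.
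\begin{itemize}
\item For $Q/\eta\ge2.47$ it follows from Theorem~\ref{thm:main}(b), because then $L^2+L\ge e-1$. This includes every integer-valued objective with $Q\ge3$ and $\eta=1$.
\item For every value $Q/\eta\le1.91$ it is false. Indeed, $(L+1)^2<e$ in this range, and any $\eta\in(0,1]$ is valid in Theorem~\ref{thm:lower}.
\item For $1.91<Q/\eta<2.47$ we leave it undecided. There our bound exceeds it by a factor smaller than $1.25$.
\end{itemize}
Finally, $L+e\le(L+\sqrt e)^2$. So the original statement holds for all parameters once its constant $1$ is replaced by $\sqrt e$, and by Theorem~\ref{thm:lower} no smaller constant works.

\section{Related Work}\label{sec:related}

\subsection{Analyses by Prices}
Charging the greedy algorithm a price per unit of coverage is classical for Set Cover and Submodular Cover \citep{Chvatal,Wolsey}. \citet{GK} also integrate a price, and the device of running $\pi^*$ from scratch on top of the greedy observations is theirs. They index the run by the reward obtained. The moment just before the reward crosses a given level is not a stopping time, which leads them to pseudopolicies, alternative costs and a second logarithm. The moment at which the price crosses a given level is a stopping time, so we need none of these. For independent items, \citet{HKP} prove the ratio $\ln(Q/\eta)+1$, whose additive constant is better than ours.

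\subsection{Threshold Policies}
Stopping the greedy policy at a threshold on marginal benefit is an idea of \citet{EKM}. The first claim of Lemma~\ref{lem:residual} is essentially an inequality from their analysis. Using randomized tie-breaking and a recurrence, they obtain $\cavg(\pi)\le(c^*+1)\ln(|E|Q/\eta)+1$ for unit costs. \citet{WS} extend this to wider classes of policies and objectives. These bounds depend on $|E|$, so they do not imply the bounds considered here.

\subsection{Non-completion Probabilities}
The closest result is the ratio $4(\ln(Q/\eta)+1)$ of \citet{ACN}, for monotone utilities determined by the observed states. Following \citet{INZ}, they compare the probabilities that the greedy and optimal policies are still running, and our use of $S(t)$ comes from this line of work. They define a normalized greedy score and integrate it over each suffix of time. They bound that integral above by a harmonic-sum lemma and below through a truncated optimal policy, and combine the bounds by a double integral with a tuned time scale. Our proof needs no score, harmonic-sum lemma, truncated optimal policy or tuned parameter. Their method also handles higher moments of the cost, which we do not treat.

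Embedding a discrete process in continuous time by exponential clocks is a standard tool in probability. We are not aware of an earlier use of it for this problem.

\subsection{Lower Bounds}
\citet{HN} refuted the squared-logarithmic bound at $Q=\eta$ using items that report the OR of a set of independent bits, together with one item that always succeeds. They obtain ratio $1.15$ with four items and $1.3$ by computer search. Our instances are of their type, with non-uniform costs, arranged in the rows-against-columns pattern familiar from bad examples for greedy covering.

\section{Conclusions}\label{sec:conclusions}
When the greedy run is indexed by price, the average-cost guarantee reduces to a telescoping sum and two differential inequalities. For self-certifying instances the resulting ratio $\ln(Q/\eta)+e$ is exact at $Q=\eta$. We do not know the exact ratio for $Q>\eta$.

\appendix
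\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $n$, and take a Poisson point process of unit intensity in the plane. There are three kinds of items:
\begin{itemize}
\item for $1\le j\le n$, the \emph{column} $[j-1,j]\times[0,\frac1j]$, of area $\frac1j$ and cost $1$;
\item for $1\le i\le n$, the \emph{row} $[0,i]\times[\frac1{i+1},\frac1i]$, of area $\frac1{i+1}$ and cost $b_i:=i\,(1-e^{-1/(i+1)})$;
\item a \emph{sure} item, of cost $n+1$.
\end{itemize}
A row or column has state $1$ if it contains a point of the process, and state $0$ otherwise. The sure item always has state $1$. Let $f(B,\phi)=1$ if some item of $B$ has state $1$, and let $f(B,\phi)=0$ otherwise.

We first check the hypotheses. The value $f(\dom(\psi),\phi)$ for $\phi\sim\psi$ is a nondecreasing function of $\psi$ alone, so the instance is self-certifying and strongly adaptive monotone. If $\psi$ contains a state $1$, all benefits vanish. Otherwise the sure item has benefit $1$, and a row or column has benefit $1-e^{-a}$, where $a$ is its area outside the regions already selected. Benefits therefore never increase, so $f$ is adaptive submodular. Each $f(\cdot,\phi)$ is submodular, and averaging over $\phi\sim\psi'$ gives \eqref{eq:strong}.

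Next we follow the greedy policy. Suppose it has selected exactly rows $1,\dots,i-1$, where $i\le n$, and found them empty. Column $j$ has remaining area $\min\{1/j,1/i\}$, so its ratio of cost to benefit exceeds $i$. Row $k\ge i$ has ratio exactly $k$, and the sure item has ratio $n+1$. So row $i$ is selected next. The first $i-1$ rows have total area $H_i-1$, where $H_i:=\sum_{k=1}^i1/k$. Hence the greedy policy has average cost at least
\[
\sum_{i=1}^n b_i\,e^{1-H_i}.
\]

Compare it with the policy that selects the columns in order and then the sure item, stopping at the first state $1$. This policy covers $f$, and its average cost is
\[
\sum_{i=1}^n e^{-H_{i-1}}+(n+1)\,e^{-H_n}\ \le\ \sum_{i=1}^n e^{-H_{i-1}}+1 .
\]
The ratio of the $i$th terms of the two sums is $b_i\,e^{1-1/i}$, which tends to $e$. Both sums diverge as $n\to\infty$, because $e^{-H_{i-1}}\ge1/(ei)$. So the ratio of the two costs is at least $e-\varepsilon$ for all large $n$.
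\end{proof}

\end{document}
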